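# A Short Proof of Nash Equilibrium Convergence in Risk-Averse Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits first-order learning in convex games where each agent minimizes the conditional value at risk (CVaR) of a random cost. We give a short proof of the convergence theorem of Wang, Shen, Zavlanos and Johansson, for the same algorithm and step size. The original analysis bounds the error of the Value at Risk (VaR) estimate along the trajectory and converts it into a gradient bias. We show instead that the gradient estimates are themselves strongly monotone, up to an error determined by the number of samples they retain. The sampling error is then measured at the equilibrium alone, where it is the error of an ordinary sample mean. The argument needs no lower bound on the density and no differentiability of the VaR. It also accounts for the reuse of samples and removes the factor $\sqrt{\ln T}$ from the rate.

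## I. Introduction

Competition in markets and networks is often modeled as a convex game, and a basic question is whether agents who follow their own gradients approach a Nash equilibrium. When costs are random, an agent may care more about its worst outcomes than about the average. The conditional value at risk (CVaR) [1] expresses this preference by averaging the costs above a quantile, the Value at Risk (VaR).

Wang, Shen, Zavlanos and Johansson [2] proposed a first-order algorithm for such games, in which every agent follows the gradients of those past samples whose cost reaches the empirical VaR. Their main theorem bounds the time-averaged squared distance to the equilibrium over $T$ episodes by $T^{-1/2}$, up to constants and a logarithmic factor. Its proof establishes strong monotonicity of the CVaR game and differentiates the CVaR through the VaR. It then bounds the VaR error using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and a density lower bound, and turns this error into an accumulated gradient bias.

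We prove the theorem without estimating either the VaR error or the gradient bias. A deterministic inequality (Lemma 1) compares the gradient estimate at the current action with a sample mean at the equilibrium. The inequality involves the two thresholds' sample counts, and never the distance between the thresholds. One count is binomial, and the other is fixed by the algorithm up to ties. The variance of a sample mean then gives the bound in expectation, and one use of McDiarmid's inequality gives it with high probability.

This route also closes a gap. Both in the DKW step and in computing the mean of the gradient estimate, [2] treats the sampled costs at the current action as independent draws from the cost distribution at that action. However, the action was computed from all but the newest of these samples. Lemma 1 holds for every realization, so this dependence does not affect it.

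Apart from [2], the closest works are the zeroth-order regret analysis in [3] and the use of a VaR-based gradient estimate for varying risk levels in [4]. The work [5] treats sample average approximations of CVaR-based variational inequalities through uniform convergence. We are not aware of another proof of the theorem in [2], but several of our ingredients are known. Measuring the sampling error only at the true solution is an established device for strongly convex stochastic programs; see [6]. The weights in Lemma 1 come from the dual description of the empirical CVaR; see [7]. Lemma 2 is a one-sided form of the CVaR gradient formula in [8], [2]. Lemma 3 is an analogue of the count of zero residuals in quantile regression [9], and the telescoping step is that of online gradient descent [10]. We prove each of these in the form needed here.

Section II collects the standard facts that we quote. Section III describes the game and proves the monotonicity inequality. Section IV recalls the algorithm and presents its convergence analysis, and Section V concludes. Two proofs are placed in the Appendix.

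## II. Preliminaries

### A. CVaR and VaR

For an integrable random variable $Z$ and $\alpha\in(0,1]$, let
$$\mathrm{VaR}_\alpha[Z]=\inf\{y:\mathbb P\{Z\le y\}\ge 1-\alpha\},$$
which equals $-\infty$ when $\alpha=1$. The value $\nu=\mathrm{VaR}_\alpha[Z]$ satisfies
$$\mathbb P\{Z>\nu\}\le\alpha\le\mathbb P\{Z\ge\nu\}.\tag{1}$$

For $\alpha<1$, the Rockafellar–Uryasev formula [1] states that $\mathrm{CVaR}_\alpha[Z]$ is the minimum of $y+\alpha^{-1}\mathbb E\max\{Z-y,0\}$ over $y\in\mathbb R$, attained at $y=\nu$. Using the same $y$ for another integrable variable $Z'$ gives
$$\mathrm{CVaR}_\alpha[Z']-\mathrm{CVaR}_\alpha[Z]\le\frac1\alpha\,\mathbb E\big[\max\{Z',\nu\}-\max\{Z,\nu\}\big].\tag{2}$$
This also holds for $\alpha=1$, where CVaR is the expectation.

### B. Bounded Differences

Let $Z$ be a function of $T$ independent random vectors that changes by at most $c_k$ when only the $k$-th vector is changed. McDiarmid's inequality [11] states that, for $\gamma\in(0,1)$, with probability at least $1-\gamma$,
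$$Z\le\mathbb EZ+\Big(\tfrac12\ln(1/\gamma)\sum_{k=1}^Tc_k^2\Big)^{1/2}.\tag{3}$$

## III. Risk-Averse Convex Games

### A. Problem Formulation

The setting is that of [2]. Agent $i\in\{1,\dots,N\}$ chooses $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^d$ of diameter at most $D$. We write $x=(x_i,x_{-i})\in\mathcal X=\prod_j\mathcal X_j$ for the joint action, $\nabla_i$ for the gradient in $x_i$, and $\|\cdot\|$ for the Euclidean norm.

The cost $J_i(x,\xi_i)$ is differentiable in $x$ and integrable in the random vector $\xi_i$. Agent $i$ has a risk level $\alpha_i\in(0,1]$ and minimizes
$$C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi_i)].$$
We denote by $x^*$ a Nash equilibrium, so that $C_i(x^*)\le C_i(x_i,x_{-i}^*)$ for all $i$ and $x_i\in\mathcal X_i$. Under the assumptions below the game is convex, and such a point exists by [12, Theorem 1].

**Assumption 1.** The costs have the form $J_i(x,\xi_i)=f_i(x_i,\xi_i)+g_i(x)$, where each $f_i(\cdot,\xi_i)$ is convex. For some $m>0$ and all $x,x'\in\mathcal X$,
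$$\sum_i\langle\nabla_ig_i(x)-\nabla_ig_i(x'),x_i-x_i'\rangle\ge m\|x-x'\|^2.$$

**Assumption 2.** The bound $\|\nabla_iJ_i(x,\xi_i)\|\le B$ holds for every $i$, $x$ and $\xi_i$.

These are Assumptions 1 and 2 of [2], with the regularity conditions on the distribution and the VaR of $f_i$ omitted.

### B. Strong Monotonicity Analysis

Given samples $\xi_i^1,\dots,\xi_i^t$ and a threshold $\nu\in[-\infty,\infty)$, define the retained fraction and the tail gradient by
$$p_{i,t}(x,\nu)=\frac1t\sum_{k=1}^t\mathbf 1\{J_i(x,\xi_i^k)\ge\nu\},$$
$$H_{i,t}(x,\nu)=\frac1{t\alpha_i}\sum_{k=1}^t\mathbf 1\{J_i(x,\xi_i^k)\ge\nu\}\,\nabla_iJ_i(x,\xi_i^k).$$
The next lemma shows that the tail gradients inherit the monotonicity in Assumption 1 when the retained fractions are close to $\alpha_i$.

**Lemma 1.** *Under Assumptions 1 and 2, for any samples, any $x,x'\in\mathcal X$ and any thresholds $\nu,\nu'$,*
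$$\begin{aligned}\langle H_{i,t}(x,\nu)-H_{i,t}(x',\nu'),x_i-x_i'\rangle\ge{}&\langle\nabla_ig_i(x)-\nabla_ig_i(x'),x_i-x_i'\rangle\\&-\frac{BD}{\alpha_i}\Big(|p_{i,t}(x,\nu)-\alpha_i|+|p_{i,t}(x',\nu')-\alpha_i|\Big).\end{aligned}\tag{4}$$

*Proof.* Write $f^k=f_i(\cdot,\xi_i^k)$. Among the vectors in $[0,1]^t$ whose entries sum to $t\alpha_i$, let $w$ maximize $\sum_kw_kf^k(x_i)$ and let $w'$ maximize $\sum_kw_k'f^k(x_i')$. Convexity, the two maximality properties, and convexity again give
$$\begin{aligned}\sum_kw_k\langle\nabla f^k(x_i),x_i-x_i'\rangle&\ge\sum_kw_k\big(f^k(x_i)-f^k(x_i')\big)\\&\ge\sum_kw_k'\big(f^k(x_i)-f^k(x_i')\big)\ge\sum_kw_k'\langle\nabla f^k(x_i'),x_i-x_i'\rangle.\end{aligned}$$
Divide by $t\alpha_i$ and add the terms in $g_i$. This gives (4) with no error term when the indicators in the two tail gradients are replaced by $w$ and $w'$.

To bound the effect of this replacement, let $a_k=\mathbf 1\{J_i(x,\xi_i^k)\ge\nu\}$. The differences $a_k-w_k$ cannot take both signs. Indeed, $a_k>w_k$ and $a_l<w_l$ would force $a_k=1$ and $a_l=0$, so $f^k(x_i)>f^l(x_i)$, and moving a little weight from $l$ to $k$ would improve $w$. Therefore
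$$\sum_k|a_k-w_k|=\Big|\sum_k(a_k-w_k)\Big|=t\,|p_{i,t}(x,\nu)-\alpha_i|.$$
The replacement thus moves $H_{i,t}(x,\nu)$ by at most $B|p_{i,t}(x,\nu)-\alpha_i|/\alpha_i$. The same argument applies at $(x',\nu')$, and $\|x_i-x_i'\|\le D$ yields (4). ∎

## IV. The Risk-Averse Learning Algorithm

### A. Algorithm Description

We analyze Algorithm 1 of [2] without modification. The vectors $\xi^t=(\xi_1^t,\dots,\xi_N^t)$, $t\ge1$, are independent copies of $(\xi_1,\dots,\xi_N)$.

> **Algorithm 1** (from [2]). Start at $x_1\in\mathcal X$ with step size $\eta$. In episode $t=1,\dots,T$, each agent $i$:
>
> 1. plays $x_{i,t}$ and draws $\xi_i^t$;
> 2. sets $\nu_{i,t}$ to the $\mathrm{VaR}_{\alpha_i}$ of the empirical distribution of $J_i(x_t,\xi_i^1),\dots,J_i(x_t,\xi_i^t)$;
> 3. forms the gradient estimate $\hat g_{i,t}=H_{i,t}(x_t,\nu_{i,t})$;
> 4. sets $x_{i,t+1}$ to the Euclidean projection of $x_{i,t}-\eta\hat g_{i,t}$ onto $\mathcal X_i$.

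### B. Convergence Analysis

From Assumption 3 of [2] we keep only the Lipschitz condition.

**Assumption 3.** For all $i$ and $x\in\mathcal X$, the distribution function of $J_i(x,\xi_i)$ is $L_0$-Lipschitz.

We will apply Lemma 1 to the pairs $(x_t,\nu_{i,t})$ and $(x^*,\nu_i^*)$, where $\nu_i^*=\mathrm{VaR}_{\alpha_i}[J_i(x^*,\xi_i)]$. The second pair is deterministic, so $p_{i,t}(x^*,\nu_i^*)$ and $H_{i,t}(x^*,\nu_i^*)$ are averages of i.i.d. terms. The first has mean $\alpha_i$ by (1) and Assumption 3. The second has mean
$$h_i=\frac1{\alpha_i}\mathbb E\big[\mathbf 1\{J_i(x^*,\xi_i)\ge\nu_i^*\}\,\nabla_iJ_i(x^*,\xi_i)\big].$$

**Lemma 2.** *Under Assumptions 2 and 3, $\langle h_i,x_i-x_i^*\rangle\ge0$ for all $x_i\in\mathcal X_i$.*

*Proof.* For $s\in[0,1]$, let $Z_s=J_i(x_i^*+s(x_i-x_i^*),x_{-i}^*,\xi_i)$. For $s>0$, the equilibrium property and (2) give
$$0\le\mathbb E\,\frac{\max\{Z_s,\nu_i^*\}-\max\{Z_0,\nu_i^*\}}{\alpha_is}.$$
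The quotient is at most $BD/\alpha_i$ in absolute value, and $Z_0\ne\nu_i^*$ almost surely. By dominated convergence, the right-hand side tends to $\langle h_i,x_i-x_i^*\rangle$ as $s\downarrow0$. ∎

At the pair $(x_t,\nu_{i,t})$, the retained fraction differs from $\alpha_i$ only through samples whose cost equals the threshold. There are few of these.

**Lemma 3.** *Under Assumptions 1–3, almost surely $|p_{i,t}(x_t,\nu_{i,t})-\alpha_i|\le(d+1)/t$ for all $i$ and $t$.*

The proof is in Appendix A. To state the main result, set
$$S_1(\alpha)=\sum_i\frac1{\alpha_i},\qquad S_2(\alpha)=\sum_i\frac1{\alpha_i^2},\qquad\rho_T=\frac{(d+1)(1+\ln T)}{\sqrt T}.$$

**Theorem 1.** *Under Assumptions 1–3, the iterates of Algorithm 1 with $\eta=\frac DBT^{-1/2}$ satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|x_t-x^*\|^2\le\frac{BD}{m\sqrt T}\Big(S_2(\alpha)+(4+\rho_T)S_1(\alpha)\Big).\tag{5}$$
*Moreover, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
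$$\frac1T\sum_{t=1}^T\|x_t-x^*\|^2\le\frac{BD}{m\sqrt T}\Big(S_2(\alpha)+\big(4+\rho_T+3\sqrt{\ln(1/\gamma)}\big)S_1(\alpha)\Big).\tag{6}$$
*In particular, both bounds are $\mathcal O\big(T^{-1/2}(S_2(\alpha)+\sqrt{\ln(T/\gamma)}\,S_1(\alpha))\big)$.*

The proof is in Appendix B. The last assertion is the bound of [2, Theorem 1]. That theorem is stated with both an expectation and a confidence level. Inequality (5) proves it as written, and (6) proves it for the realized trajectory.

The explicit estimate in the appendix of [2] contains the ratio of the upper and lower density bounds and a factor $\sqrt{\ln T}$. Both are absent here. Our estimate contains instead the term $\rho_T$, which accounts for the rounding and ties at the empirical VaR that [2] does not treat. It contributes only $\mathcal O(T^{-1}\ln T)$, so the leading term is independent of $d$.

## V. Conclusion

We proved the convergence theorem of [2] by applying monotonicity directly to the gradient estimates. This replaces the analysis of quantile errors along the trajectory by a count of retained samples and two sample means at the equilibrium. The proof uses weaker assumptions and covers the dependence created by reusing past samples.

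## Appendix

### A. Proof of Lemma 3

By (1), applied to the empirical distribution,
$$0\le p_{i,t}(x_t,\nu_{i,t})-\alpha_i\le\frac1t\,\#\{k\le t:J_i(x_t,\xi_i^k)=\nu_{i,t}\}.$$
It therefore suffices to show that, almost surely, there is no $x\in\mathcal X$ at which $d+2$ samples of one agent have equal cost.

Fix $i$ and $d+2$ distinct sample indices. Let $\phi_0,\dots,\phi_{d+1}$ be the corresponding functions $J_i(\cdot,x_{-i}^*,\xi_i^k)$ on $\mathcal X_i$, which are independent and $B$-Lipschitz. Take an $\epsilon$-net of $\mathcal X_i$ with $\mathcal O(\epsilon^{-d})$ points.

If these samples have equal cost at some $x$, then all $\phi_j(x_i)$ agree by Assumption 1. Hence some net point $y$ satisfies $|\phi_j(y)-\phi_0(y)|\le2B\epsilon$ for $j=1,\dots,d+1$. For fixed $y$, conditioning on $\phi_0(y)$ and using Assumption 3 bounds the probability of this event by $(4BL_0\epsilon)^{d+1}$. Summing over the net gives $\mathcal O(\epsilon)$, and letting $\epsilon\to0$ shows that the tie has probability zero. There are only finitely many choices of $i$ and of the indices, so the lemma follows. ∎

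### B. Proof of Theorem 1

Define the sampling errors at the equilibrium by
$$e_{i,t}=\frac{|p_{i,t}(x^*,\nu_i^*)-\alpha_i|}{\alpha_i}+\frac{\|H_{i,t}(x^*,\nu_i^*)-h_i\|}{B},\qquad Z=\sum_{t=1}^T\sum_ie_{i,t}.$$
Lemma 2 gives $\langle H_{i,t}(x^*,\nu_i^*),x_{i,t}-x_i^*\rangle\ge-D\|H_{i,t}(x^*,\nu_i^*)-h_i\|$. Insert this and Lemma 3 into (4) for the pairs $(x_t,\nu_{i,t})$ and $(x^*,\nu_i^*)$, and sum over $i$. By Assumption 1, almost surely,
$$m\|x_t-x^*\|^2\le\sum_i\langle\hat g_{i,t},x_{i,t}-x_i^*\rangle+BD\sum_i\Big(e_{i,t}+\frac{d+1}{\alpha_it}\Big).\tag{7}$$

The projection is nonexpansive and $\|\hat g_{i,t}\|\le B/\alpha_i$, so
$$2\eta\langle\hat g_{i,t},x_{i,t}-x_i^*\rangle\le\|x_{i,t}-x_i^*\|^2-\|x_{i,t+1}-x_i^*\|^2+\frac{\eta^2B^2}{\alpha_i^2}.$$
Telescoping gives
$$\sum_{t=1}^T\langle\hat g_{i,t},x_{i,t}-x_i^*\rangle\le\frac{D^2}{2\eta}+\frac{\eta TB^2}{2\alpha_i^2}\le\frac{BD\sqrt T}{\alpha_i^2}.$$
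Summing (7) over $t$ and using $\sum_{t\le T}1/t\le1+\ln T$, we obtain, almost surely,
$$\frac1T\sum_{t=1}^T\|x_t-x^*\|^2\le\frac{BD}{m\sqrt T}\Big(S_2(\alpha)+\rho_TS_1(\alpha)+\frac Z{\sqrt T}\Big).\tag{8}$$

Each of the two terms of $e_{i,t}$ is the distance from its mean of an average of $t$ i.i.d. variables of norm at most $1/\alpha_i$. Each therefore has second moment at most $1/(\alpha_i^2t)$. Hence $\mathbb Ee_{i,t}\le2/(\alpha_i\sqrt t)$ and $\mathbb EZ\le4S_1(\alpha)\sqrt T$. Taking expectations in (8) proves (5).

Changing $\xi^k$ leaves $e_{i,t}$ unchanged for $t<k$ and changes it by at most $3/(\alpha_it)$ for $t\ge k$. Thus (3) applies to $Z$ with $c_k=3S_1(\alpha)\sum_{t=k}^T1/t$. Since
$$\sum_{k=1}^T\Big(\sum_{t=k}^T\frac1t\Big)^2=\sum_{s,t=1}^T\frac1{\max\{s,t\}}=\sum_{r=1}^T\frac{2r-1}r\le2T,$$
we have $Z\le\big(4+3\sqrt{\ln(1/\gamma)}\big)S_1(\alpha)\sqrt T$ with probability at least $1-\gamma$. With (8), this proves (6). The last assertion follows from $S_1(\alpha)\le S_2(\alpha)$ and $\rho_T\to0$. ∎

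## References

[1] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

[2] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson. Learning of Nash equilibria in risk-averse games. arXiv:2403.10399, 2024.

[3] Z. Wang, Y. Shen, and M. M. Zavlanos. Risk-averse no-regret learning in online convex games. In *International Conference on Machine Learning*, pages 22999–23017, 2022.

[4] S. Wang, Z. Wang, and K. H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.

[5] A. Cherukuri. Sample average approximation of conditional value-at-risk based variational inequalities. arXiv:2208.11403, 2022.

[6] J. Milz. Sample average approximations of strongly convex stochastic programs in Hilbert spaces. arXiv:2104.05114, 2021.

[7] Y. Laguel, K. Pillutla, J. Malick, and Z. Harchaoui. Superquantiles at work: Machine learning applications and efficient subgradient computation. arXiv:2201.00508, 2022.

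[8] L. J. Hong and G. Liu. Simulating sensitivities of conditional value at risk. *Management Science*, 55(2):281–293, 2009.

[9] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33(3):520–534, 1965.
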